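# Almost sure quadratic convergence of a Newton method for generic analytic vector optimization problems under polyhedral orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a randomized Newton method for unconstrained vector optimization without convexity. Its steps are built from local minimizers of a cubically regularized model, and every iteration strictly decreases the objective in the order of the cone. Suppose that the cone is polyhedral and the objective is real analytic. We prove that, for almost every linear perturbation of the objective and every noncritical starting point with a compact level set, the method almost surely either stops at a strict locally efficient point or converges q-quadratically to one. The numbers of variables and objectives are arbitrary, and nothing is assumed about the limit. Without randomization the statement is false, because degenerate critical points that are not efficient survive perturbation. For a general closed convex pointed cone with nonempty interior, the same conclusion holds on the event that the polar cone is locally polyhedral at every multiplier of the limit.

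**Keywords:** vector optimization; Newton method; nonconvex problems; generic properties; quadratic convergence

## 1 Introduction

A closed convex pointed cone $K\subset\mathbb R^m$ orders the values of a mapping $F$: the value $u$ is at least as good as $v$ when $v-u\in K$. Vector optimization looks for efficient points, whose values cannot be improved in this order. The polyhedral cone $\mathbb R^m_+$ gives multicriteria optimization. A descent method improves the value in this order at every iteration, without fixing weights for the objectives.

The Newton method of this class is due to Fliege, Graña Drummond and Svaiter [7] for $\mathbb R^m_+$, and to Graña Drummond, Raupp and Svaiter [10] for general cones. Both papers obtain quadratic convergence from strong convexity. Later work includes a semilocal theory [17], globalizations for nonconvex problems [9], cubic and higher order regularization [2, 8], and global rates for convex problems [20]. To our knowledge, all quadratic rates in this literature assume positive definite Hessians at or near the limit. Whether a descent method finds a local solution of a typical nonconvex problem, at Newton speed, is a different question.

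For scalar problems the answer is known. After almost every linear perturbation, all critical points of a smooth function are nondegenerate. On a compact level set, the cubically regularized Newton method [13] then converges quadratically to a local minimizer. One can apply this to a fixed weighted sum of the objectives. This gives up the descent property, and it misses the efficient points at which no weighted sum is locally minimal.

For descent methods the scalar argument breaks down. Critical points of mappings come in families [15], and these families contain degenerate points, such as Whitney cusps [18], that no small perturbation removes. Example 3.2 shows that regularized Newton iterates can converge to such a point, no faster than linearly, although it is not even locally weakly efficient. The point satisfies the second order necessary conditions, so the usual arguments for avoiding saddles by noise [12, 14] do not apply.

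In this work we show that a suitable randomization avoids these points. Let $K$ be polyhedral and let $F$ be a generic linear perturbation of an analytic mapping. From every noncritical point with a compact level set, our method almost surely stops at, or converges q-quadratically to, a strict locally efficient point (Theorem 6.3). Every run also has the worst case bound $O(\varepsilon^{-3/2})$ for reaching an $\varepsilon$-critical point.

The main device is to perturb the iterate and then hide the perturbation from the model. For a while, derivatives are evaluated at the unperturbed point, so the steps cannot react to the perturbation. We can keep this up, without losing descent, until the possible further decrease of certain objectives is negligible compared with the perturbation. Their limiting values then miss any prescribed set of codimension two, and the values of degenerate critical points form such a set. A one-sided error bound gives the quadratic rate.

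Several ingredients have earlier sources. The regularized subproblem is the one in [8], and the adaptive choice of its parameter follows [3, 13]. Estimating the gradient of the implicit scalarization at the next iterate is the idea of [10, Lemma 6.1]. Section 4 is in the spirit of the genericity results [6, 11, 16], and Lemma 2.1 is a relative of the Bochnak–Łojasiewicz inequality [1].

The method is defined for every closed convex pointed cone with nonempty interior. For such cones we obtain the rate when the polar cone is locally polyhedral at the multipliers of the limit. We do not settle the case of multipliers on a curved part of its boundary.

## 2 Notation and auxiliary results

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. We write $u\preceq v$ if $v-u\in K$, and $u\prec v$ if $v-u\in\operatorname{int}K$. Norms are Euclidean, and $P_V$ is the orthogonal projection onto a subspace $V$. Fix $e\in\operatorname{int}K$ and put
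$$K^*=\{w\mid \langle w,u\rangle\ge0\ \ \forall u\in K\},\qquad C=\{w\in K^*\mid\langle w,e\rangle=1\},\qquad \varphi(u)=\max_{w\in C}\langle w,u\rangle .$$
The set $C$ is compact and convex, and $\varphi(u)\le t$ if and only if $u\preceq te$.

Let $U\subset\mathbb R^n$ be open and let $F:U\to\mathbb R^m$ be $\mathcal C^3$, with Jacobian $JF$. Put $\Psi_w=\langle w,F(\cdot)\rangle$. A point $x$ is *critical* if no $d$ satisfies $JF(x)d\prec0$. By separation, this holds if and only if the set of *multipliers*
$$\Lambda(x)=\{w\in C\mid\nabla\Psi_w(x)=0\}$$
is nonempty. We call $\bar x$ a *strict locally efficient point* if, for some $c>0$,
$$\operatorname{dist}\big(F(x)-F(\bar x),-K\big)\ge c\|x-\bar x\|^2\quad\text{for all $x$ near $\bar x$.}\tag{1}$$
In particular, no other point near $\bar x$ satisfies $F(x)\preceq F(\bar x)$.

We say that $K^*$ is *locally polyhedral* at $w\in C$ if some polyhedral cone $Q\subset K^*$ is a neighborhood of $w$ relative to $K^*$. This holds at all interior points of $K^*$, and at all points of $C$ if $K$ is polyhedral. By the Lindelöf property, countably many cones $Q$ serve all such $w$. Let $\mathcal Q$ be the family of their finite sums. Every compact set of such points then has a member of $\mathcal Q$ as a relative neighborhood. Let $\mathcal V$ be the countable family of spans of nonzero faces of members of $\mathcal Q$.

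If $Q\in\mathcal Q$ and $u\in K$, then $Q\cap u^\perp$ is a face of $Q$. If $w$ is in the relative interior of a face $G$ with span $V$, there is $c>0$ such that
$$\|P_Vu\|\le c\langle w,u\rangle\qquad\forall u\in K.\tag{2}$$
Indeed, $w-\varepsilon a\in G$ for each generator $a$ of $G$ and some $\varepsilon>0$, so $0\le\varepsilon\langle a,u\rangle\le\langle w,u\rangle$.

We call $F$ *tame* if it is $\mathcal C^3$ and its restrictions to the closed balls in $U$ are definable in one o-minimal structure over the real field. Real analytic mappings and $\mathcal C^3$ semialgebraic mappings are tame, and adding a linear map preserves tameness. We use the following standard facts [4, 5].

* A definable set is a finite union of definable $\mathcal C^1$ submanifolds. If it is not Lebesgue null, it has an interior point.
* A definable $\mathcal C^1$ map whose differential has rank at most $l$ on a definable set sends that set to one of dimension at most $l$. In particular, Sard's theorem holds for such maps.
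* If a definable set in $\mathbb R^a\times\mathbb R^b$ has dimension at most $b+l$, its fiber over almost every point of $\mathbb R^b$ has dimension at most $l$, and is empty if $l<0$.
* Definable families of nonempty sets have definable selections. A definable map on an open set is $\mathcal C^1$ on a dense open subset.
* Every point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in the set. A definable real function of $t$ is $\mathcal C^1$ and monotone for small $t>0$.

The next lemma bounds the decrease that remains possible near an almost critical point.

**Lemma 2.1.** *Let $F$ be tame and let $G\subset K^*$ be a polyhedral cone with span $V$. Suppose that $x_j\to\bar x\in U$, $y_j\to\bar x$, $G\ni w_j\to w^*$, $0<\rho_j\to0$, and*
$$F(\bar x)\preceq F(x_j),\qquad\|\nabla\Psi_{w_j}(y_j)\|=O(\rho_j),\qquad\|P_V(F(x_j)-F(y_j))\|=o(\rho_j).$$
*Then $\langle w^*,F(x_j)-F(\bar x)\rangle=o(\rho_j)$.*

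*Proof.* Suppose not. Write $v=F(x)-F(\bar x)$ and $u=P_V(F(x)-F(y))$. Consider the tuples $(x,y,w,\rho,\beta)$ with $x,y$ in a small ball around $\bar x$, $w\in G$, $\rho>0$, and
$$\langle a,v\rangle\ge0\ \ \forall a\in G,\qquad\|\nabla\Psi_w(y)\|\le c\rho,\qquad\|u\|\le\beta\rho,\qquad\langle w^*,v\rangle\ge\varepsilon\rho .$$
They form a definable set. For suitable $c,\varepsilon>0$, its closure contains $(\bar x,\bar x,w^*,0,0)$. Take a definable curve in the set that tends to this point as $t\downarrow0$.

For small $t$ the curve is $\mathcal C^1$ and the coordinates of $y$ and $u$ are monotone. The functions $\rho$ and $\langle a,v\rangle$, for the finitely many generators $a$ of $G$, are monotone, nonnegative and tend to zero as $t\downarrow 0$. Hence they are nondecreasing, and $\langle a,v'\rangle\ge0$ for all $a\in G$.

Since $G$ is polyhedral and $w(t)\to w^*$, we have $w^*+2(w-w^*)\in G$ for small $t$. Therefore
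$$\tfrac12\langle w^*,v'\rangle\le\langle w,v'\rangle=\langle\nabla\Psi_w(y),y'\rangle+\langle w,u'\rangle .$$
Integrating over $(0,t)$ and using monotonicity, we get
$$\tfrac12\varepsilon\rho(t)\le c\rho(t)\sqrt n\,\|y(t)-\bar x\|+(\|w^*\|+1)\sqrt m\,\beta(t)\rho(t).$$
Dividing by $\rho(t)$ and letting $t\downarrow0$ gives a contradiction. □

## 3 Regularized Newton direction

For $x\in U$ let $q_x(s)=JF(x)s+\frac12D^2F(x)[s,s]$. Given $M>0$ and a noncritical point $x$, a *regularized Newton direction* at $x$ is a local minimizer, with negative value, of
$$s\mapsto\varphi(q_x(s))+\frac M6\|s\|^3.\tag{3}$$
One exists, since (3) is coercive and takes negative values. Global minimality is not required. For $M=0$ and strongly $K$-convex $F$, minimizing (3) gives the direction of [10].

With a direction $s$ we associate its length, its predicted decrease and its slack:
$$r=\|s\|,\qquad\tau=-\varphi(q_x(s)),\qquad z=-q_x(s)-\tau e .$$
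By definition,
$$\tau>\frac M6r^3>0,\qquad z\in K.\tag{4}$$

**Lemma 3.1.** *For every regularized Newton direction $s$ at $x$ there is a weight $w\in C$ with $\langle w,z\rangle=0$ and*
$$\nabla\Psi_w(x)+\nabla^2\Psi_w(x)s+\frac M2rs=0,\tag{5}$$
$$\tau=\frac12s^T\nabla^2\Psi_w(x)s+\frac M2r^3.\tag{6}$$

*Proof.* The maximum defining $\varphi(q_x(s))$ is attained exactly on $C\cap z^\perp$. As $w$ ranges over this set, the left side of (5) ranges over a compact convex set. By Danskin's formula, the support function of the latter is the directional derivative of (3) at $s$, which is nonnegative. Hence that set contains $0$. Multiplying (5) by $s$ and using $\tau=-\langle w,q_x(s)\rangle$ gives (6). □

These directions alone do not suffice, even for generic problems.

**Example 3.2.** Let $n=m=2$, $K=\mathbb R^2_+$, $e=(1,1)$ and
$$F(x)=(g(x)+x_1,\ g(x)-x_1)+Ax,\qquad g(x)=x_1x_2+x_2^3+x_1^4+x_2^4,$$
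where $A$ is any sufficiently small matrix. All level sets are compact. Write $F=(f+h,f-h)$, with $h$ and $f-g$ linear, and let $d$ be the unit vector in $\ker h$ close to $(0,1)$.

For $A=0$, the equations $\partial_df=\partial_d^2f=0$ hold at the origin and have Jacobian $\operatorname{diag}(1,6)$ there. So for small $A$ they have a solution $x_A$ near $0$. The function $\gamma(t)=f(x_A+td)$ satisfies $\gamma'(0)=\gamma''(0)=0<\gamma'''(0)$. Thus $F(x_A-td)\prec F(x_A)$ for small $t>0$.

Let $x=x_A+td$ with $t>0$ small. The function (3) is $|h(s)|$ plus a smooth function. Its minimizer on $\ker h$ is $s=-\alpha d$, where $\alpha>0$ and
$$\gamma''(t)\alpha+\tfrac M2\alpha^2=\gamma'(t),\qquad\text{so that}\qquad\alpha<\gamma'(t)/\gamma''(t)<2t/3 .$$
Near this $s$, the gradient of the smooth part has norm less than $\|\nabla h\|$. Hence $s$ is a regularized Newton direction. Iterating $x\leftarrow x+s$ with bounded $M$ gives points $x_A+t_kd$ with $t_k\to0$ and $t_{k+1}>t_k/3$. The convergence is at best linear, and the limit is not locally weakly efficient.

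## 4 Generic properties of critical points

A subset of a Euclidean space $V$ is *thin* if it is covered by countably many sets $h^{-1}(0)$, where $h$ is a $\mathcal C^1$ submersion from an open subset of $V$ to $\mathbb R^2$. The empty set is thin, and so is every definable set of dimension at most $\dim V-2$.

For $V\in\mathcal V$ define
$$\Sigma_V=\{(x,w)\in U\times V\mid\langle w,e\rangle=1,\ \nabla\Psi_w(x)=0\},\qquad N_V(x)=\ker\big(P_VJF(x)\big).$$
A pair $(x,w)\in\Sigma_V$ is *$V$-regular* if, for every $V'\in\mathcal V$ containing $V$:

* **(R1)** the form $\nabla^2\Psi_w(x)$ is nondegenerate on $N_{V'}(x)$;
* **(R2)** the map $P_{V'}JF(x):N_V(x)\to V'\cap V^\perp$ is injective or surjective.

Let $D_V$ be the set of the other pairs in $\Sigma_V$. When $F$ is applied to a set of pairs, it acts on the first component.

**Proposition 4.1.** *Let $F_0:U\to\mathbb R^m$ be tame. For almost every $A\in\mathbb R^{m\times n}$, the mapping $F(x)=F_0(x)+Ax$ has the following properties.*

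1. *The critical points $x$ with $JF(x)d\in-K$ for some $d\ne0$ form a null set.*
2. *Every fiber of $F$ contains at most $m$ critical points.*
3. *If $V\subsetneq V'$ belong to $\mathcal V$, then $P_{V'}F(\Sigma_V)$ is thin in $V'$.*
4. *If $V\in\mathcal V$, then $P_VF(D_V)$ is thin in $V$.*

*Proof.* Let $\mathcal T$ be the closed set of matrices $B$ whose range misses $-\operatorname{int}K$ and which satisfy $Bd\in-K$ for some unit vector $d$. For such $B$ and $d$, we have $B+B'\notin\mathcal T$ for all $B'$ in the nonempty open cone $\{B'\mid B'd\prec0\}$. So no point of $\mathcal T$ is a Lebesgue density point, and $\mathcal T$ is null. Item 1 follows from Fubini's theorem applied to $\{(x,A)\mid JF_0(x)+A\in\mathcal T\}$.

For the remaining items, exhaust $U$ by an increasing sequence of finite unions of open balls with closures in $U$. It suffices to treat each union, so we may assume that $F_0$ is definable. We may also fix $V$ and $V'$.

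Suppose that item 2 fails on a set of matrices that is not null. Consider the definable set of $A$ for which some fiber contains $m+1$ points where $JF$ is not surjective. It has an interior point. By definable choice, on some open set of matrices there are distinct such points $x_0(A),\dots,x_m(A)$ and a value $b(A)$, all $\mathcal C^1$ in $A$, with
$$F_0(x_i(A))+Ax_i(A)=b(A).$$
Fix $A$ in this set. Choose $w_i\ne0$ with $JF(x_i)^Tw_i=0$, and $u\in\mathbb R^n$ such that the numbers $\langle u,x_i\rangle$ are distinct. Define an $m\times m$ matrix $T$ by $Tv=Db(A)[vu^T]$. Differentiating the identity in the direction $vu^T$ and multiplying by $w_i$ gives
$$\langle u,x_i\rangle\langle w_i,v\rangle=\langle w_i,Tv\rangle\qquad\forall v\in\mathbb R^m.$$
Thus $T^T$ has $m+1$ distinct eigenvalues, which is impossible.

Next let $\nu=\dim V$ and
$$\mathcal P=\{(x,w,A)\mid x\in U,\ w\in V,\ \langle w,e\rangle=1,\ (JF_0(x)+A)^Tw=0\}.$$
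The last equation is submersive in $A$, so $\mathcal P$ is a definable manifold of dimension $mn+\nu-1$. Apply Sard's theorem to its projection onto $A$. For almost every $A$, the set $\Sigma_V$ is empty or a manifold of dimension $\nu-1$, with tangent spaces
$$\{(d,\omega)\mid\omega\in V\cap e^\perp,\ Hd+J^T\omega=0\},\qquad H=\nabla^2\Psi_w(x),\quad J=JF(x).$$
This proves item 3.

Let $D^0\subset\Sigma_V$ be the set where $H$ is degenerate on $N_V(x)$. At a point of $D^0$ there is $0\ne d\in N_V(x)$ with
$$Hd\in N_V(x)^\perp=J^TV=J^T(V\cap e^\perp).$$
This gives a nonzero tangent vector annihilated by the differential of $(x,w)\mapsto P_VF(x)$. Hence $D^0$ is empty if $\nu=1$, and otherwise $P_VF(D^0)$ has dimension at most $\nu-2$.

It remains to consider pairs outside $D^0$ that violate (R1) or (R2) for some $V'\supsetneq V$. Fix $x$, $w$ and $P_VA$. This fixes $N=N_V(x)$ and the invertible symmetric operator $H_N$ representing $H$ on $N$. The map $B:N\to V'\cap V^\perp$ in (R2) is a surjective affine function of the remaining block $(I-P_V)A$.

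If $\dim N<\dim V'-\nu$, both conditions hold when $B$ is injective. Otherwise, both hold when $\det(BH_N^{-1}B^T)\ne0$. This polynomial in $B$ is nonzero, as one sees by taking orthonormal eigenvectors of $H_N$ for the rows of $B$. In either case, failure confines $(I-P_V)A$ to a proper algebraic subset. The corresponding subset of $\mathcal P$ therefore has dimension at most $mn+\nu-2$. Its fiber over almost every $A$ has dimension at most $\nu-2$, and item 4 follows. □

A regular multiplier yields an error bound on the set of points whose values lie above the critical value. No definiteness is needed.

**Lemma 4.2.** *Suppose that $\Lambda(\bar x)\subset Q\in\mathcal Q$ and that $\bar w$ is an extreme point of $\Lambda(\bar x)$. Let $G$ be the face of $Q$ with $\bar w$ in its relative interior, $V=\operatorname{span}G$ and $J=JF(\bar x)$. Then*
$$V\cap\ker J^T=\mathbb R\bar w,\qquad\operatorname{rank}P_VJ=\dim V-1.\tag{7}$$
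*Suppose also that $(\bar x,\bar w)$ is $V$-regular and that $J\bar d\in-K$ for some $\bar d\ne0$. Then $\Lambda(\bar x)=\{\bar w\}$, and there is $c>0$ such that*
$$\|x-\bar x\|\le c\|\nabla\Psi_w(x)\|\tag{8}$$
*for all $(x,w)$ near $(\bar x,\bar w)$ with $w\in Q\cap C$ and $F(\bar x)\preceq F(x)$.*

*Proof.* If $\omega\in V\cap\ker J^T\cap e^\perp$, then $\bar w\pm\varepsilon\omega\in\Lambda(\bar x)$ for small $\varepsilon$. Hence $\omega=0$, which gives (7).

Suppose that $w'\ne\bar w$ is another multiplier. Let $V'$ be the span of the face of $Q$ with $(\bar w+w')/2$ in its relative interior. Then $V\subset V'$ and $w'\in V'\setminus V$. The range of the map in (R2) is orthogonal to $w'$, so that map is not surjective. By (2), $\bar d\in N_{V'}(\bar x)$, so it is not injective either. This contradicts regularity.

If (8) fails, there are pairs $(x_i,w_i)\to(\bar x,\bar w)$ as in the statement with
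$$\nabla\Psi_{w_i}(x_i)=o(t_i),\qquad t_i=\|x_i-\bar x\|+\|w_i-\bar w\|>0 .$$
We may assume that $(x_i-\bar x,w_i-\bar w)/t_i\to(d,\omega)\ne0$. With $H=\nabla^2\Psi_{\bar w}(\bar x)$, we obtain
$$Hd+J^T\omega=0.\tag{9}$$
From $F(\bar x)\preceq F(x_i)$ and $\nabla\Psi_{\bar w}(\bar x)=0$, we get $Jd\in K$ and $d^THd\ge0$. Since $Q\cap C$ is a polytope, $\bar w+\varepsilon\omega\in Q\cap C$ for some $\varepsilon>0$. Hence $\langle\omega,Jd\rangle\ge0$, and multiplying (9) by $d$ shows that $\langle\omega,Jd\rangle=0$.

Thus the face $Q\cap(Jd)^\perp$ contains $\bar w$ and $\bar w+\varepsilon\omega$. Its span $V'$ contains $V$ and $\omega$. We have $d\in N_{V'}(\bar x)$, and $Hd$ is orthogonal to $N_{V'}(\bar x)$ by (9). Condition (R1) gives $d=0$. Then $\bar w+\varepsilon\omega$ is a multiplier, so $\omega=0$, a contradiction. □

## 5 Randomized Newton method for vector optimization

Fix a Borel rule that selects a regularized Newton direction for each noncritical point and each $M>0$. Let $\xi^0,\xi^1,\dots$ be independent and uniformly distributed in the unit ball of $\mathbb R^n$, and let $\mathcal B=\{1,2,4,8,\dots\}$. The method proceeds in rounds, indexed by $j$.

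**Randomized Newton algorithm**

0. Choose $x^0\in U$, $\sigma\in(0,1)$ and $M_0>0$. Set $M\leftarrow M_0$, $k\leftarrow0$, $j\leftarrow0$.

1. If $x^k$ is critical, stop. Otherwise compute the direction $s$ at $x^k$ and its predicted decrease $\tau$. Set
$$\rho_j=\tau/M,\qquad y=x^k+s+\rho_j\xi^j .$$

2. If $y\in U$ and $F(y)\preceq F(x^k)-\sigma\tau e$, set $x^{k+1}=y$, $k\leftarrow k+1$, and go to **3**. Otherwise set $M\leftarrow2M$ and go to **4**.

3. If $j\in\mathcal B$ and $p=x^k-\rho_j\xi^j$ is a noncritical point of $U$, compute the direction $s$ at $p$ and its predicted decrease $\tau$. If moreover $\tau\ge M\rho_j^{3/2}$, set $y=x^k+s$ and go to **2**. In all other cases go to **4**.

4. Set $j\leftarrow j+1$ and go to **1**.

An accepted step is an *opening step* if it comes from **1**, and a *blind step* if it comes from **3**. We write $s^k,r_k,\tau_k,z^k,w^k$ for the data of the step from $x^k$ to $x^{k+1}$, and $k_j$ for the value of $k$ at the start of round $j$. From now on, $x^0$ is noncritical and
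$$\Gamma=\{x\in U\mid F(x)\preceq F(x^0)\}$$
is compact. All iterates lie in $\Gamma$.

Taylor's formula provides $\varepsilon_0,L>0$ with the following property. Let $x\in\Gamma$, $\|s\|,\|\delta\|\le\varepsilon_0$, $p\in\{x,x-\delta\}$ and $y=p+s+\delta$. Then $p$ and $y$ lie in a fixed compact subset of $U$, and
$$\|F(y)-F(x)-q_p(s)\|\le\begin{cases}L(\|s\|^3+\|\delta\|)&\text{if }p=x,\\ L(\|s\|^3+\|\delta\|\|s\|)&\text{if }p=x-\delta,\end{cases}\tag{10}$$
$$\|\nabla\Psi_w(y)-\nabla\Psi_w(p)-\nabla^2\Psi_w(p)s\|\le L(\|s\|^2+\|\delta\|)\qquad\forall w\in C.\tag{11}$$

**Proposition 5.1.** *There is a constant $c$, independent of the random draws, such that:*

1. *$F(x^{k+1})\prec F(x^k)$ at every iteration, and $\sum_k\tau_k\le c$;*
2. *every round is finite and $M\le c$ throughout, so the test in step 2 fails only finitely often;*
3. *$\|\nabla\Psi_{w^k}(x^{k+1})\|\le c\,\tau_k^{2/3}$.*

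*In particular, at most $O(\varepsilon^{-3/2})$ iterates satisfy $\min_{w\in C}\|\nabla\Psi_w(x^k)\|>\varepsilon$.*

*Proof.* Item 1 follows from step 2 and the compactness of $\Gamma$. Rounds are finite because each blind step of round $j$ has $\tau_k\ge M_0\rho_j^{3/2}$.

At points within distance $\varepsilon_0$ of $\Gamma$ we have $Mr^3/6<\tau\le b(r+r^2)$ for a constant $b$. If $M\ge12b$, this gives $r\le1$ and $\tau\le2b$. So, in a round with $M$ large, $\rho_j$ and all directions have size at most $\varepsilon_0$.

In step 1 we have $\rho_j=\tau/M$. For a trial point from step 3, (4) gives $\rho_jr\le(\tau/M)^{2/3}(6\tau/M)^{1/3}\le2\tau/M$. In both cases (10) yields
$$\|F(y)-F(x^k)+\tau e+z\|\le8L\tau/M.\tag{12}$$
Since $z\in K$ and $e\in\operatorname{int}K$, the test succeeds once $M$ exceeds a fixed threshold. This proves item 2.

For small $\tau_k$, (5) and (11) give
$$\|\nabla\Psi_{w^k}(x^{k+1})\|=O(r_k^2+\rho_j),\tag{13}$$
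where $j$ is the current round. The right side is $O(\tau_k^{2/3})$. For $\tau_k$ bounded away from zero, item 3 follows from the boundedness of $JF$ on $\Gamma$. The last assertion follows from items 1 and 3. □

We record the effect of hiding the perturbation. The point $x^{k_j}$, the current $M$, the opening direction $s$ and $\rho_j$ depend only on $\xi^0,\dots,\xi^{j-1}$. The same is true of the points obtained by starting from $p=x^{k_j}+s$ and adding to $p$ the direction at $p$ for as long as the conditions of step 3 hold. Let $p^j$ be the last of these points, or $x^{k_j}$ if there is no last one. Every iterate produced in round $j$ is one of these points plus $\rho_j\xi^j$. If no test fails in the round, then
$$x^{k_{j+1}}=p^j+\rho_j\xi^j.\tag{14}$$

For the rest of the paper, $F$ is tame and has the four properties of Proposition 4.1.

**Theorem 5.2.** *Almost surely, if the algorithm stops, its last iterate is a strict locally efficient point. If it does not stop, $\{x^k\}$ converges to a critical point $\bar x$. In that case $F(\bar x)\preceq F(x^k)$ for all $k$, and $JF(\bar x)\bar d\in-K$ for some $\bar d\ne0$.*

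*Proof.* By the description above, the iterates $x^1,x^2,\dots$ almost surely avoid the null set of Proposition 4.1, item 1. At a final iterate $x$, the distance from $JF(x)d$ to $-K$ is then bounded away from zero for unit vectors $d$. This implies (1).

Suppose that the algorithm does not stop. By Proposition 5.1 there are infinitely many rounds and iterates, and $\tau_k$, $r_k$ and $\rho_j$ tend to zero. The sequence $\{F(x^k)\}$ converges, because it is bounded and decreasing and $K^*$ spans $\mathbb R^m$. By item 3 of the same proposition, all accumulation points of $\{x^k\}$ are critical. They lie in one fiber, so there are at most $m$ of them. Since $\|x^{k+1}-x^k\|\to0$, there is only one.

Finally, the points $x^{k_j}$ are noncritical. Take for $\bar d$ an accumulation point of unit vectors $d_j$ with $JF(x^{k_j})d_j\prec0$. □

The following lemma contains the rest of the probabilistic argument.

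**Lemma 5.3.** *Fix an infinite set $I\subset\mathbb N$, subspaces $V_1,\dots,V_N\subset\mathbb R^m$ and thin sets $Z_i\subset V_i$. Almost surely, the algorithm does not generate an infinite sequence whose limit $\bar x$ satisfies*
$$P_{V_i}F(\bar x)\in Z_i,\qquad\operatorname{rank}P_{V_i}JF(\bar x)\ge\dim V_i-1\qquad(1\le i\le N)$$
*and*
$$\min_i\big\|P_{V_i}\big(F(x^{k_{j+1}})-F(\bar x)\big)\big\|=o(\rho_j)\qquad(j\to\infty,\ j\in I).\tag{15}$$

*Proof.* By countability, we may assume that $Z_i=h_i^{-1}(0)$ for a submersion $h_i$ with values in $\mathbb R^2$. The kernel of $Dh_i$ has codimension two, so it cannot contain the range of $P_{V_i}JF(\bar x)$. Hence one of the two components $g_i$ of $h_i\circ P_{V_i}F$ has $\nabla g_i(\bar x)\ne0$. There are finitely many choices of components, so we may fix them in advance.

For a positive integer $l$, let $E_{j,l}$ be the event that round $j$ is executed, all $g_i$ are defined at $p^j+\rho_j\xi^j$, and
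$$\min_i|g_i(p^j+\rho_j\xi^j)|\ge\rho_j/l .$$
Let $\pi_{j,l}$ be its conditional probability given $\xi^0,\dots,\xi^{j-1}$. By Lévy's extension of the Borel–Cantelli lemma [19, §12.15], almost surely, for every $l$ with $\sum_{j\in I}\pi_{j,l}=\infty$, the event $E_{j,l}$ occurs for infinitely many $j\in I$.

Consider a run with the properties in the statement. Then (14) holds for large $j$, so $p^j\to\bar x$. Near $\bar x$, each $g_i$ has derivative at least some $\gamma>0$ along a fixed unit vector. For large $j$, every chord of the ball $B(p^j,\rho_j)$ parallel to that vector therefore meets $\{|g_i|<\rho_j/l\}$ in length at most $2\rho_j/(\gamma l)$. Fubini's theorem gives
$$1-\pi_{j,l}\le c_nN/(\gamma l),$$
with $c_n$ depending only on $n$. Thus $\sum_{j\in I}\pi_{j,l}=\infty$ for some $l$.

On the other hand, each $h_i$ is locally Lipschitz and vanishes at $P_{V_i}F(\bar x)$. So (15) allows $E_{j,l}$ to occur for only finitely many $j\in I$. The run therefore belongs to the exceptional null set. □

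## 6 Convergence rate

We will apply Lemma 5.3 with $I=\mathcal B$ or $I=\mathbb N\setminus\mathcal B$, and with finite families of the thin sets in Proposition 4.1. There are countably many such choices, and we discard the union of their null events.

In the next two propositions we consider any remaining infinite run such that $K^*$ is locally polyhedral at every point of $\Lambda(\bar x)$. We choose $Q\in\mathcal Q$ that is a neighborhood of $\Lambda(\bar x)$ relative to $K^*$, and put $J=JF(\bar x)$. Constants may depend on the run.

**Proposition 6.1.** *The limit has a unique multiplier $\bar w$. Let $G$ be the face of $Q$ with $\bar w$ in its relative interior, and $V=\operatorname{span}G$. Then $(\bar x,\bar w)$ is $V$-regular. Moreover, $w^k\to\bar w$, and opening steps with large $k$ satisfy*
$$\tau_k=O(r_k^2),\qquad\|x^{k+1}-\bar x\|=O(r_k^2),\qquad r_k\le2\|x^k-\bar x\|.\tag{16}$$

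*Proof.* Let $\bar w_1,\dots,\bar w_N$ be the extreme points of the polytope $\Lambda(\bar x)$. Let $V_i$ be the span of the face of $Q$ with $\bar w_i$ in its relative interior. We first prove (15) for $I=\mathcal B$.

Let $j\in\mathcal B$ be large and put $x_j=x^{k_{j+1}}=p^j+\rho_j\xi^j$. No test fails in this round and $p^j\in U$. So the round ends either because $p^j$ is critical, or because the direction $s$ at $p^j$ has $\tau<M\rho_j^{3/2}$. In the first case, put $s=0$, $\tau=0$, $z=0$ and take $w_j\in\Lambda(p^j)$. In the second, let $z$ and $w_j$ be the slack and the weight of $s$. In both cases $\|s\|^2=O(\rho_j)$, by (4). With $y_j=x_j+s$, relations (5), (10) and (11) give
$$\|\nabla\Psi_{w_j}(y_j)\|=O(\rho_j),\qquad F(x_j)-F(y_j)=z+O(\rho_j^{3/2}).$$

The accumulation points of $\{w_j\}$ lie in $\Lambda(\bar x)$, so $w_j$ belongs to the face $Q\cap z^\perp$ for large $j$. Every subsequence has a further subsequence on which this face is constant and $w_j\to w^*\in\Lambda(\bar x)$. Along it, Lemma 2.1 applied to this face gives
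$$\langle w^*,F(x_j)-F(\bar x)\rangle=o(\rho_j).$$
Write $w^*$ as a convex combination of the $\bar w_i$. Since $F(x_j)-F(\bar x)\in K$, the same estimate holds for any $\bar w_i$ with a positive coefficient. By (2), $\|P_{V_i}(F(x_j)-F(\bar x))\|=o(\rho_j)$ for that $i$. This proves (15).

If $(\bar x,\bar w_i)\in D_{V_i}$ for all $i$, then (7) and (15) contradict Lemma 5.3 with $Z_i=P_{V_i}F(D_{V_i})$. So one of these pairs is regular. By Lemma 4.2 and Theorem 5.2, its multiplier $\bar w$ is the only one, and (8) holds. Proposition 5.1, item 3, gives $w^k\to\bar w$, so $w^k\in Q$ for large $k$.

For an opening step, (6) gives $\tau_k=O(r_k^2)$, and hence $\rho_j=O(r_k^2)$. The second estimate in (16) now follows from (8) and (13). The third follows from
$$r_k\le\|x^k-\bar x\|+\|x^{k+1}-\bar x\|+\rho_j=\|x^k-\bar x\|+O(r_k^2).\qquad\square$$

The limit could still be a nondegenerate saddle. We exclude this with the rounds outside $\mathcal B$.

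**Proposition 6.2.** *The form $H=\nabla^2\Psi_{\bar w}(\bar x)$ is positive definite on $N_V(\bar x)$, and $\bar x$ is a strict locally efficient point.*

*Proof.* For large $k$, the face $G_k=Q\cap(z^k)^\perp$ contains $w^k$. Since $Q$ has finitely many faces, all closed, and $w^k\to\bar w$, we have $\bar w\in G_k$ for large $k$. Hence $G\subset G_k$. We claim that $G_k=G$ for infinitely many opening steps.

Suppose not. Let $V_1,\dots,V_N$ now be the spans of the faces of $Q$ that contain $G$ and have dimension $\dim V+1$. Take a large $j\notin\mathcal B$ and put $k=k_{j+1}$. Steps $k-1$ and $k$ are both opening steps. The face $G_k$ strictly contains $G$, so $P_{V_i}z^k=0$ for some $i$. By (12) and (16),
$$\|P_{V_i}(F(x^k)-F(\bar x))\|=O\big(\tau_k+\|x^{k+1}-\bar x\|\big)=O(\|x^k-\bar x\|^2)=O(r_{k-1}^4).$$
Since $\rho_j>r_{k-1}^3/6$, this proves (15) for $I=\mathbb N\setminus\mathcal B$.

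By (2), the vector $\bar d$ of Theorem 5.2 lies in $N_V(\bar x)$, so this space is nonzero. Each $V_i\cap V^\perp$ is a line, so the corresponding map in (R2) is surjective. Together with (7), this gives $\operatorname{rank}P_{V_i}J=\dim V_i-1$ for every $i$. We have contradicted Lemma 5.3 with $Z_i=P_{V_i}F(\Sigma_V)$, and the claim follows.

Consider a late opening step with $G_k=G$. Put $Y=V\cap e^\perp$, so that $V=Y\oplus\mathbb Rw^k$, and let
$$\mathcal M_k=\{s\mid P_Yq_{x^k}(s)=0\},\qquad z(s)=\langle w^k,q_{x^k}(s)\rangle e-q_{x^k}(s).$$
Then $s^k\in\mathcal M_k$, $z(s^k)=z^k$, and $z(s)\perp V$ for $s\in\mathcal M_k$. Every generator $a$ of $Q$ outside $G$ has $\langle a,z^k\rangle>0$.

So, for $s\in\mathcal M_k$ near $s^k$, the linear function $\langle\cdot,z(s)\rangle$ is nonnegative on $Q$ and vanishes at $w^k$. As $Q$ is a neighborhood of $w^k$ in the convex set $K^*$, this function is nonnegative on $K^*$. That is, $\varphi(q_{x^k}(s))=\langle w^k,q_{x^k}(s)\rangle$. Consequently, $s^k$ is a local minimizer on $\mathcal M_k$ of
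$$s\mapsto\langle w^k,q_{x^k}(s)\rangle+\frac M6\|s\|^3.\tag{17}$$

By (7), $P_YJ$ maps onto $Y$, and its kernel is $N_V(\bar x)$. Since $Dq_{x^k}(s^k)\to J$, the set $\mathcal M_k$ is a manifold near $s^k$, and its tangent space there converges to $N_V(\bar x)$. The gradient of (17) vanishes at $s^k$ by (5). Hence its Hessian, which is $\nabla^2\Psi_{w^k}(x^k)+O(r_k)$, is positive semidefinite on that tangent space. In the limit, $H$ is positive semidefinite on $N_V(\bar x)$. By (R1) it is positive definite there.

Finally, suppose that (1) fails. Then there are $x_i\to\bar x$ with $t_i=\|x_i-\bar x\|>0$, $(x_i-\bar x)/t_i\to d$ and $\operatorname{dist}(F(x_i)-F(\bar x),-K)=o(t_i^2)$. This gives $Jd\in-K$, so $d\in N_V(\bar x)$ by (2). Expanding $\Psi_{\bar w}$ to second order gives $d^THd\le0$, a contradiction. □

We can now prove the main result.

**Theorem 6.3.** *Let $K\subset\mathbb R^m$ be a closed convex pointed cone, $e\in\operatorname{int}K$, and $U\subset\mathbb R^n$ open. Let $F_0:U\to\mathbb R^m$ be real analytic or, more generally, tame. For almost every $A\in\mathbb R^{m\times n}$, the following holds for $F(x)=F_0(x)+Ax$ and every noncritical $x^0$ whose level set $\Gamma$ is compact.*

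*The randomized Newton algorithm strictly decreases $F$ at every iteration, and with probability one:*

1. *it stops at a strict locally efficient point, or it converges to a critical point $\bar x$;*
2. *in the second case, if $K^*$ is locally polyhedral at every multiplier of $\bar x$, then $\bar x$ is a strict locally efficient point, its multiplier is unique, and*
$$\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^2).$$

*In particular, if $K$ is polyhedral, the algorithm almost surely stops at, or converges q-quadratically to, a strict locally efficient point.*

*Proof.* Take $A$ as in Proposition 4.1. In view of Theorem 5.2 and Propositions 6.1 and 6.2, only the rate remains. By (16), it holds for opening steps. We show that there are only finitely many blind steps.

For opening steps we have $q_{x^k}(s^k)\in-K$. So every accumulation point $d$ of the corresponding vectors $s^k/r_k$ satisfies $Jd\in-K$, and lies in $N_V(\bar x)$ by (2). Proposition 6.2 and (6) then give $c>0$ with $\rho_j\ge c\,r_{k_j}^2$ for large $j$.

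If such a round contained a blind step, then, with $k=k_j+1$, steps 2 and 3 and (16) would give
$$M_0c^{3/2}r_{k_j}^3\le\tau_k\le\sigma^{-1}\big(\Psi_{\bar w}(x^k)-\Psi_{\bar w}(\bar x)\big)=O(\|x^k-\bar x\|^2)=O(r_{k_j}^4).$$
This is impossible for large $j$. □

The randomization adds little work. Apart from the boundedly many failed tests, a direction is discarded only at the end of a round in $\mathcal B$. The first $k$ iterations therefore solve $k+O(\log k)$ subproblems. The theorem does not bound the cost of these nonconvex subproblems, or the number of iterations before the quadratic phase.

For a nonpolyhedral $K$, one can also run the method with a pointed polyhedral cone $K'\supset K$ for which the level set is compact. Theorem 6.3 then applies in full, and (1) for $K'$ implies (1) for $K$. The iterates, however, decrease only in the order of $K'$. Whether the local polyhedrality condition in item 2 can be removed while keeping exact $K$-descent remains open.
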